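\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\tq}{\tilde q}
\newcommand{\head}[1]{\bigskip\noindent{\em #1}\qquad}

\title{A Short Proof of the Extended Variational Principle\\
for the SK Spin-Glass Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aizenman, Sims and Starr expressed the free energy of the SK model, and of
mixed $p$-spin Ising models with a convex covariance function, through an
optimization over random overlap structures. The usual proof that their
bound is sharp splits the Hamiltonians of two systems around a common
auxiliary reservoir. We show that this construction can be omitted. When
their $M$-spin functional is evaluated on the unmodified Gibbs state, the
mean logarithm of its numerator at size $N$ equals that of its denominator
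at size $N+M$, up to a vanishing error. This takes one covariance estimate,
and sharpness follows by summation. We give a complete proof of the
principle, including the comparison with the Parisi value, for all such
models whose cavity fields have finite variance, as the definition of the
functional requires.
\end{abstract}

\head{Introduction}
Much of the rigorous theory of the Sherrington--Kirkpatrick (SK)
model~\cite{SK} grew out of two interpolation arguments. Guerra and
Toninelli~\cite{GT} obtained the thermodynamic limit from superadditivity,
and Guerra~\cite{Gue} showed that Parisi's expression~\cite{P} bounds the
pressure from above. Aizenman, Sims and Starr~\cite{ASS} extended the latter
bound to arbitrary random overlap structures and proved that the extended
bound is asymptotically sharp. Their cavity computation later became a step
in Panchenko's proof~\cite{Pan14} of the Parisi formula, which was first
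established by Talagrand~\cite{Tal06}.

The trial functional of~\cite{ASS} is the mean logarithm of a ratio. To
prove sharpness, one usually arranges for this ratio to imitate
$Z_{N+M}/Z_N$. That calls for an auxiliary $N$-spin Hamiltonian, from which
$Z_{N+M}$ and $Z_N$ are each rebuilt up to errors. The original proof also
uses superadditivity, as does the review~\cite{ASS2}. The most economical
version we know sums the increments of $\E\log Z_N$ instead, but keeps the
auxiliary Hamiltonian and both reconstructions; see
\cite[Secs.~1.3, 3.5]{PanBook}, and \cite[Sec.~3]{PanVec} for blocks of $M$
spins.

Here we do not try to imitate $Z_{N+M}/Z_N$. We insert the Gibbs state
itself, and compare {\em the numerator at size $N$ with the denominator at
size $N+M$}. In terms of the covariance function $f$ of the model, the two
are partition functions of Gaussian fields with covariances
\[
 \tfrac12\big[Nf(\tq)+Mq\,f'(\tq)\big]
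 \qquad\text{and}\qquad
 \tfrac12\big[Nf(p)+Mp\,f'(p)\big].
\]
Here $\tq$, $q$ and $p$ are the overlaps of the first $N$ spins, the last
$M$ spins, and all the spins. By the mean value theorem the difference
vanishes uniformly as $N\to\infty$, so the functional telescopes. This
observation replaces the whole cavity construction, and it is the new step
of this note. The remaining steps are known arguments. We give them in full,
so that the proof rests only on Gaussian integration by parts and the
Laplace functional of a Poisson process.

\head{The model}
Fix $\beta>0$ and $h\in\mathbb R$. For $\sigma,\sigma'\in\{\pm1\}^N$ put
$q_{\sigma,\sigma'}=\frac1N\sum_i\sigma_i\sigma_i'$, and let
\begin{equation}
 H_N(\sigma)=-K_N(\sigma)-h\sum_{i=1}^N\sigma_i,
 \qquad
 \E\,K_N(\sigma)K_N(\sigma')=\frac N2\,f(q_{\sigma,\sigma'}),
\end{equation}
where $K_N$ is a centered Gaussian field. As in~\cite{ASS}, the function
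$f(q)=\sum_{r\ge1}a_r^2q^r$ satisfies $f(1)=1$ and is convex on $[-1,1]$. We
also take $f'(1)<\infty$. This is implicit in~\cite{ASS}, since $f'(1)/2$ is
the variance of the cavity field below. In particular $f'$ is continuous on
$[-1,1]$. We write
\[
 \theta(q)=qf'(q)-f(q)=\sum_{r\ge1}(r-1)a_r^2q^r .
\]
The partition function and the pressure are
\begin{equation}
 Z_N=\sum_\sigma e^{-\beta H_N(\sigma)},\qquad P_N=\frac1N\,\E\log Z_N .
\end{equation}
The SK model is the case $f(q)=q^2$. Its customary interaction
$N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j$ acquires this covariance on
adding one independent centered Gaussian variable of variance $1/2$, which
does not change $P_N$.

\head{The Variational Principle}
We first recall the trial objects of~\cite{ASS}.

\medskip\noindent{\bf Definition (Random Overlap Structures).}
A {\em random overlap structure} (ROSt), with law denoted by $\mu$, is a
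random pair $(\xi,\tq)$ over a finite or countable set of states $\alpha$.
The weights $\xi_\alpha\ge0$ satisfy $0<\sum_\alpha\xi_\alpha<\infty$, and
the kernel $\tq_{\alpha,\alpha'}$ is positive semidefinite with
$\tq_{\alpha,\alpha}=1$.

\medskip
Conditionally on $(\xi,\tq)$, let $\kappa,\eta_1,\eta_2,\dots$ be
independent centered Gaussian fields with
\begin{equation}\label{eq:fields}
 \E\,\eta_{j,\alpha}\eta_{j,\alpha'}=\tfrac12f'(\tq_{\alpha,\alpha'}),
 \qquad
 \E\,\kappa_\alpha\kappa_{\alpha'}=\theta(\tq_{\alpha,\alpha'}).
\end{equation}
They exist because $f'$ and $\theta$ have nonnegative coefficients and
entrywise powers of $\tq$ are positive semidefinite. The trial functional is
\begin{equation}\label{eq:G}
 G_M(\mu)=\frac1M\,\E\log
 \frac{\sum_\alpha\sum_{\sigma\in\{\pm1\}^M}\xi_\alpha\,
       e^{\beta\sum_{j=1}^M(\eta_{j,\alpha}+h)\sigma_j}}
      {\sum_\alpha\xi_\alpha\,e^{\beta\sqrt{M/2}\,\kappa_\alpha}} .
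\end{equation}
The expectation is finite. Indeed, we may normalize the weights, and
whenever $w_a\ge0$ and $\sum_aw_a=1$, the bound $|\log x|\le x+1/x$ and
Jensen's inequality give
\begin{equation}\label{eq:int}
 \Big|\log\sum_aw_ae^{\beta X_a}\Big|\le\sum_aw_a\,2\cosh(\beta X_a).
\end{equation}

Next we recall the Parisi value. Take $k\ge1$ and
\begin{equation}\label{eq:mq}
 0<m_1<\dots<m_k<m_{k+1}=1,\qquad 0\le q_0\le\dots\le q_k=1 .
\end{equation}
Let $z_0,\dots,z_k$ be independent Gaussian vectors, and let
$W=W(z_0,\dots,z_k)>0$ have a Lipschitz logarithm. Define
\begin{equation}\label{eq:rec}
 W_k=W,\qquad W_{l-1}=\big(\E_{z_l}W_l^{m_l}\big)^{1/m_l},\qquad
 \Lambda(W)=\E\log W_0 .
\end{equation}
Each $\log W_l$ is again finite and Lipschitz. For centered scalar $z_l$
with $\operatorname{Var}(z_0+\dots+z_l)=f'(q_l)/2$, the Parisi functional is
\begin{equation}\label{eq:Parisi}
 \mathcal P(m,q)=\Lambda\big(2\cosh\beta(h+z_0+\dots+z_k)\big)
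 -\frac{\beta^2}4\sum_{l=1}^km_l\big[\theta(q_l)-\theta(q_{l-1})\big].
\end{equation}
The Parisi value $P_U$ is its infimum over all choices~\eqref{eq:mq}. (These
choices encode the order parameters $x=\sum_lm_l\mathbf 1_{[q_{l-1},q_l)}$,
which are $L^1$-dense among the nondecreasing functions $x:[0,1]\to[0,1]$.
The functional at a general $x$ is the $L^1$-continuous extension
of~\eqref{eq:Parisi}~\cite{Gue,PanBook}, so it has the same infimum.)

The result to be proved is the main theorem of~\cite{ASS}.

\medskip\noindent{\bf Theorem 1.}
{\em Let $f$ be as above, that is, a mixture which is convex on $[-1,1]$ and
has $f'(1)<\infty$. Put $g_M=\inf_\mu G_M(\mu)$, the infimum being over all
ROSt's.

{\rm i.} For every $M\ge1$,
\begin{equation}\label{eq:i}
 P_M\le g_M\le P_U .
\end{equation}

{\rm ii.} The limit $P=\lim_{N\to\infty}P_N$ exists, and
\begin{equation}\label{eq:ii}
 P=\lim_{M\to\infty}g_M .
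\end{equation}}

\noindent{\em Proof.}\quad
Both parts use the following standard comparison of Slepian--Kahane type
(cf.\ \cite[Sec.~3.1]{ASS2}). For a centered Gaussian family $X$ write
$C^X_{ab}=\E X_aX_b$.

\medskip\noindent{\bf Lemma 2.}
{\em Let $w_a\ge0$ be finitely or countably many fixed weights with
$0<\sum_aw_a<\infty$, and put $\Psi(X)=\E\log\sum_aw_ae^{\beta X_a}$. If $X$
and $Y$ are centered Gaussian families, and all the $X_a$ and $Y_a$ have the
same variance, then}
\[
 \Psi(X)-\Psi(Y)\le\frac{\beta^2}2\,\sup_{a,b}\,\big(C^Y_{ab}-C^X_{ab}\big).
\]

To prove this for a finite index set, take $X$ and $Y$ independent. Put
$X^t=\sqrt t\,X+\sqrt{1-t}\,Y$, and let $\pi_a$ be the probabilities
proportional to $w_ae^{\beta X^t_a}$. Gaussian integration by parts gives,
for $0<t<1$,
\[
 \frac d{dt}\Psi(X^t)
 =\frac{\beta^2}2\,\E\sum_{a,b}\big(C^X_{ab}-C^Y_{ab}\big)
   \big(\pi_a\mathbf 1_{a=b}-\pi_a\pi_b\big)
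 =\frac{\beta^2}2\,\E\sum_{a,b}\pi_a\pi_b\big(C^Y_{ab}-C^X_{ab}\big).
\]
Now integrate in $t$. For a countable index set, pass to the limit along
increasing finite subsets, using monotone convergence and~\eqref{eq:int}.

\medskip
{\em i.} The left inequality in~\eqref{eq:i} is obtained as in~\cite{ASS}.
Condition on $(\xi,\tq)$, give the pair $(\alpha,\sigma)$ the weight
$\xi_\alpha e^{\beta h\sum_j\sigma_j}$, and let
\[
 X_{\alpha,\sigma}=K_M(\sigma)+\sqrt{M/2}\,\kappa_\alpha,\qquad
 Y_{\alpha,\sigma}=\sum_{j=1}^M\eta_{j,\alpha}\sigma_j,
\]
with $K_M$ independent of everything else. Writing $q=q_{\sigma,\sigma'}$
and $\tq=\tq_{\alpha,\alpha'}$, we have by convexity
\[
 C^Y-C^X=-\frac M2\big[f(q)-f(\tq)-(q-\tq)f'(\tq)\big]\le0,
\]
with equality on the diagonal, where $q=\tq=1$. Hence $\Psi(X)\le\Psi(Y)$.
The sum in $\Psi(Y)$ is the numerator of~\eqref{eq:G}, and the sum in
$\Psi(X)$ is $Z_M$ times the denominator. Subtracting the conditional mean
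logarithm of the denominator and averaging over $(\xi,\tq)$ gives
$P_M\le G_M(\mu)$.

For the right inequality we show that every value~\eqref{eq:Parisi} is
attained by $G_M$ on one of Ruelle's cascades~\cite{Ru}. Fix the
parameters~\eqref{eq:mq}. For $1\le l\le k$ let
$\nu_l(du)=c_lu^{-1-m_l}du$ on $(0,\infty)$, with $c_l$ chosen so that
\begin{equation}\label{eq:nu}
 \int\big(1-e^{-(su)^{m_{l+1}}}\big)\,\nu_l(du)=s^{m_l}
 \qquad\text{for all }s>0 .
\end{equation}
The integral converges because $0<m_l<m_{l+1}$, and its dependence on $s$
follows by scaling.

Consider the tree whose vertices of depth $l$ are the words $v\in\N^l$,
$0\le l\le k$. For each $v$ of depth $l-1<k$, independently, let
$u_{v1}>u_{v2}>\cdots$ be the points of a Poisson process of intensity
$\nu_l$. Write $\alpha|l$ for the ancestor at depth $l$ of a leaf
$\alpha\in\N^k$, and set
\[
 \xi_\alpha=\prod_{l=1}^ku_{\alpha|l},\qquad
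 \tq_{\alpha,\alpha'}=q_0+\sum_{l=1}^k(q_l-q_{l-1})\,
 \mathbf 1\{\alpha|l=\alpha'|l\}.
\]
This kernel is positive semidefinite with unit diagonal. Finally, for $W$
and $z_0,\dots,z_k$ as in~\eqref{eq:rec}, mark each vertex $v$ of depth $l$
with an independent copy of $z_l$. Let $W_v$ denote $W_l$ evaluated at the
marks on the path from the root $\varnothing$ to $v$.

The next identity is classical~\cite{Ru,BS,PanBook}. The computation we give
is the composition rule for stable laws, whose link with the cascades goes
back to Neveu~\cite{Nev}; see also~\cite{BP}.

\medskip\noindent{\bf Lemma 3.}
{\em The sum $S=\sum_\alpha\xi_\alpha$ is almost surely positive and finite,
and}
\[
 \E\log\Big(S^{-1}\sum_\alpha\xi_\alpha W_\alpha\Big)=\Lambda(W).
\]

To see this, put $T_\alpha=W_\alpha$ at the leaves and
$T_v=\sum_nu_{vn}T_{vn}$ at the other vertices, so that
$T_\varnothing=\sum_\alpha\xi_\alpha W_\alpha$. Let $\E_v$ be the
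expectation given the marks on the path to $v$. We claim that, for $v$ of
depth $l$,
\begin{equation}\label{eq:Lap}
 \E_v\,e^{-sT_v}=\exp\big(-(sW_v)^{m_{l+1}}\big),\qquad s>0 .
\end{equation}
At the leaves this holds because $m_{k+1}=1$. Assume it at depth $l$, and
let $v$ have depth $l-1$. Under $\E_v$ the $T_{vn}$ are i.i.d.\ and
independent of the points $u_{vn}$. The Laplace functional of a marked
Poisson process~\cite{King} is the first equality below; the others use the
induction hypothesis, \eqref{eq:nu} and~\eqref{eq:rec}:
\begin{align*}
 -\log\E_v\,e^{-sT_v}
 &=\int\E_v\big(1-e^{-suT_{v1}}\big)\,\nu_l(du)
  =\E_v\int\big(1-e^{-(suW_{v1})^{m_{l+1}}}\big)\,\nu_l(du)\\
 &=\E_v\,(sW_{v1})^{m_l}=(sW_v)^{m_l}.
\end{align*}
This proves~\eqref{eq:Lap}. Thus $T_\varnothing/W_\varnothing$ has Laplace
transform $e^{-s^{m_1}}$, and so does $S$, which is the case $W\equiv1$.
Markov's inequality for $1-e^{-S/t}$ and for $e^{-tS}$ gives
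$\mathbb P(S\ge t)\le2t^{-m_1}$ and
$\mathbb P(S\le1/t)\le e^{1-t^{m_1}}$. Hence $\log S$ is integrable and
$\E\log(T_\varnothing/W_\varnothing)=\E\log S$, which is the lemma.

\medskip
Divide the numerator and the denominator of~\eqref{eq:G} by $S$, and apply
Lemma~3 to each. For the numerator, let the mark at depth $l$ consist of $M$
independent copies of the scalar $z_l$ in~\eqref{eq:Parisi}. The sums of the
marks along paths then realize the fields $\eta_j$ of~\eqref{eq:fields}.
Summing over $\sigma$ gives
$W_\alpha=\prod_j2\cosh\beta(h+\eta_{j,\alpha})$. The
recursion~\eqref{eq:rec} factorizes over $j$, so $\Lambda(W)$ is $M$ times
the first term of~\eqref{eq:Parisi}.

For the denominator, use centered scalar marks $y_l$ with
$\operatorname{Var}(y_0+\dots+y_l)=\theta(q_l)$. Their sums along paths
realize $\kappa$, and Gaussian integration in~\eqref{eq:rec} gives
\[
 \Lambda\big(e^{\beta\sqrt{M/2}\,(y_0+\dots+y_k)}\big)
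 =\frac{\beta^2M}4\sum_{l=1}^km_l\big[\theta(q_l)-\theta(q_{l-1})\big].
\]
So $G_M=\mathcal P(m,q)$ for this ROSt, and $g_M\le P_U$.

\medskip
{\em ii.} Fix $M$. Let $\mu_N$ be the $N$-spin system itself, regarded as a
ROSt:
\[
 \alpha\in\{\pm1\}^N,\qquad \xi_\alpha=e^{-\beta H_N(\alpha)},\qquad
 \tq_{\alpha,\alpha'}=q_{\alpha,\alpha'} .
\]
Let $A_N$ and $D_N$ be the mean logarithms of the numerator and of the
denominator of~\eqref{eq:G} for $\mu_N$, so that $MG_M(\mu_N)=A_N-D_N$. The
key estimate is
\begin{equation}\label{eq:key}
 |A_N-D_{N+M}|\le\frac{\beta^2M}2\,\delta_N,\qquad
 \delta_N=\max_{\substack{x,y\in[-1,1]\\|x-y|\le2M/N}}|f'(x)-f'(y)|
 \ \xrightarrow[N\to\infty]{}\ 0 .
\end{equation}

To prove it, give $\tau=(\alpha,\sigma)\in\{\pm1\}^{N+M}$ the weight
$e^{\beta h\sum_i\tau_i}$. Then $A_N=\Psi(X)$ and $D_{N+M}=\Psi(Y)$ for
\[
 X_\tau=K_N(\alpha)+\sum_{j=1}^M\eta_{j,\alpha}\sigma_j,\qquad
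 Y_\tau=K_{N+M}(\tau)+\sqrt{M/2}\,\kappa_\tau,
\]
where $\eta$ belongs to $\mu_N$ and $\kappa$ to $\mu_{N+M}$. The overlap
kernels are deterministic, so each of $X$ and $Y$ is a sum of independent
Gaussian fields. With $\tq=q_{\alpha,\alpha'}$, $q=q_{\sigma,\sigma'}$ and
$p=q_{\tau,\tau'}$,
\[
 2C^X=Nf(\tq)+Mqf'(\tq),\qquad
 2C^Y=(N+M)f(p)+M\theta(p)=Nf(p)+Mpf'(p).
\]
These agree on the diagonal, where $\tq=q=p=1$. In general
$N(p-\tq)=M(q-p)$. Therefore $|p-\tq|\le2M/N$, and by the mean value theorem
$N[f(p)-f(\tq)]=M(q-p)f'(s)$ for some $s$ between $p$ and $\tq$. Hence
\[
 2\,|C^Y-C^X|=M\,\big|\,q\,[f'(s)-f'(\tq)]+p\,[f'(p)-f'(s)]\,\big|
 \le2M\delta_N .
\]
Lemma~2, applied in both directions, gives~\eqref{eq:key}.

It follows that, as $n\to\infty$,
\begin{equation}\label{eq:tel}
 D_{n+M}-D_n=MG_M(\mu_n)+o(1)\ \ge\ Mg_M+o(1).
\end{equation}
Sum this over the positive $n$ among $N-M,N-2M,\dots$. The left side
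telescopes to $D_N-D_r$ with $1\le r\le M$, so $D_N\ge Ng_M+o(N)$. On the
other hand, Jensen's inequality for the average over $\kappa$ gives
$D_N\le NP_N+\beta^2M\theta(1)/4$. Together with part~i, we obtain
\[
 P_M\le g_M\le\liminf_{N\to\infty}P_N\qquad\text{for every }M .
\]
Letting $M\to\infty$ shows that $P_M$ and $g_M$ converge to the same limit,
which lies in $[P_1,P_U]$. \hfill$\Box$

\head{Discussion}
The saving lies in part~ii. The usual cavity scheme~\cite{ASS,PanBook,PanVec}
goes through four steps:
\begin{enumerate}
\item $K_{N+M}$ is split into an auxiliary bulk Hamiltonian, a part linear
in the added spins, and a remainder;
\item the remainder is shown to be negligible;
\item $K_N$ is split, in law, into the same bulk Hamiltonian and a further
field;
\item the covariances of the two resulting fields are corrected to those
in~\eqref{eq:fields}.
\end{enumerate}
The single estimate~\eqref{eq:key} replaces all four, and it involves only
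fields that already occur in the statement of the theorem. The truncation of
the mixture, the superadditivity theorem and the lemma on superadditive
sequences used in~\cite{ASS} are not needed either, and the existence of the
thermodynamic limit is a conclusion. The reason is that the summation does
not require increments of $\E\log Z_N$. Any sequence within $o(N)$ of it
will do, and the functional supplies such a sequence in its own denominator.

The argument also shows that one sequence of trial states serves for all
$M$. Jensen's inequality for the Gibbs average gives $D_N\ge NP_N$, so
$D_N/N\to P$. Summing the equality in~\eqref{eq:tel} then yields, under the
hypotheses of Theorem~1 and for all $M$, $\beta$ and $h$,
\begin{equation}\label{eq:ces}
 \lim_{N\to\infty}\frac1N\sum_{n=1}^NG_M(\mu_n)=P .
\end{equation}

The unmodified Gibbs states have been used as trial states before.
Guerra~\cite{GueCav} announced, with a sketch of proof, separate Ces\`aro
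limits for the normalized numerator and denominator in the SK model, at
parameters where the limiting mean square overlap is uniquely defined. His
formulas contain~\eqref{eq:ces} in that case. Arguin and
Chatterjee~\cite{AC} study limits of these states through stochastic
stability, which they prove where the pressure is differentiable in $\beta$.
Estimate~\eqref{eq:key} avoids such conditions because it matches the
numerator with a later denominator without evaluating either. We have not
found this matching in the literature. It gives no information on the
organization of the Gibbs state, and the equality
$P=P_U$~\cite{Tal06,Pan14} is neither used nor reproved here.

\begin{thebibliography}{99}
\bibitem{SK} D. Sherrington and S. Kirkpatrick,
Phys. Rev. Lett. {\bf 35}, 1792 (1975).
\bibitem{GT} F. Guerra and F. L. Toninelli,
Commun. Math. Phys. {\bf 230}, 71 (2002).
\bibitem{Gue} F. Guerra, Commun. Math. Phys. {\bf 233}, 1 (2003).
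\bibitem{P} G. Parisi, J. Phys. A {\bf 13}, L115 (1980).
\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr,
{\em An extended variational principle for the SK spin-glass model},
Phys. Rev. B {\bf 68}, 214403 (2003); arXiv:cond-mat/0306386.
\bibitem{Pan14} D. Panchenko, Ann. Probab. {\bf 42}, 946 (2014);
arXiv:1112.4409.
\bibitem{Tal06} M. Talagrand, Ann. of Math. {\bf 163}, 221 (2006).
\bibitem{ASS2} M. Aizenman, R. Sims and S. L. Starr,
{\em Mean-field spin glass models from the cavity--ROSt perspective},
Contemp. Math. {\bf 437}, 1 (2007); arXiv:math-ph/0607060.
\bibitem{PanBook} D. Panchenko,
{\em The Sherrington--Kirkpatrick Model} (Springer, 2013).
\bibitem{PanVec} D. Panchenko,
{\em Free energy in the mixed $p$-spin models with vector spins},
arXiv:1512.04441.
\bibitem{Ru} D. Ruelle, Commun. Math. Phys. {\bf 108}, 225 (1987).
\bibitem{BS} E. Bolthausen and A.-S. Sznitman,
Commun. Math. Phys. {\bf 197}, 247 (1998).
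\bibitem{Nev} J. Neveu, {\em A continuous state branching process in
relation with the GREM model of spin glass theory},
Rapport interne 267, \'Ecole Polytechnique (1992).
\bibitem{BP} J. Bertoin and J. Pitman,
Electron. J. Probab. {\bf 5}, paper 7 (2000).
\bibitem{King} J. F. C. Kingman,
{\em Poisson Processes} (Oxford University Press, 1993).
\bibitem{GueCav} F. Guerra,
{\em About the cavity fields in mean field spin glass models},
arXiv:cond-mat/0307673.
\bibitem{AC} L.-P. Arguin and S. Chatterjee,
Probab. Theory Relat. Fields {\bf 156}, 375 (2013); arXiv:1011.1823.
\end{thebibliography}

\end{document}
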